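# Bias correction of the cross-validation criterion to any order in nonsmooth convex models of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yanagihara, Tonda and Matsumoto reduced the bias of the cross-validation (CV) criterion for the Kullback–Leibler risk to $O(n^{-2})$, and Yanagihara and Fujisawa later reached every fixed order. Both results concern regular models with a fixed number $q$ of parameters. We propose a criterion in which each deleted observation is replaced by a copy of a retained one. Suppose that the negative log-likelihood is convex and Lipschitz on a compact convex set, with constants and conditioning bounded polynomially in $n$. Differentiability is not required. Then any prescribed order $O(n^{-a})$ is attained with $O(n)$ fits when $q\le n^{1-\delta}$ for a fixed $\delta>0$. A correction of growing order has bias $n^{O(1)}e^{-cn/q}$ when $q\le cn$. Conversely, for $q\le n$, no criterion has worst-case bias below $(2q)^{-Cn/q}$ over this class. For fixed regular models on a compact set, convex or not, two derivatives with finite fourth moments already give bias $o(n^{-2})$.

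*AMS subject classification:* primary 62F12; secondary 62F07, 62F40

*Keywords:* Bias correction; Cross-validation; Growing dimension; Minimax bias; Model misspecification; Nonsmooth likelihood; Weighted log-likelihood function

## 1. Introduction

Consider observations $y_1,\dots,y_n$ in a measurable space $\mathcal Y$, generated by the true model
$$M^*:\ y_i\sim i.i.d.\ P\quad(i=1,\dots,n).$$
A candidate model, which need not contain $P$, is
$$M:\ y_i\sim i.i.d.\ f(y_i|\theta),\qquad \theta\in\Theta\subset\mathbb R^q .$$

Akaike's criterion [1], Takeuchi's criterion [21] and Stone's cross-validation (CV) criterion [19,20] all estimate the predictive Kullback–Leibler (K–L) risk of $M$. In regular models the bias of CV is $O(n^{-1})$. Burman [5] corrected multifold CV by an additive term. Yanagihara, Tonda and Matsumoto [24] reached $O(n^{-2})$ by leaving a small weight on the validation point; see also [25]. Yanagihara and Fujisawa [23] reached $O(n^{1-2k})$ by combining the leave-one-out to leave-$k$-out criteria. To our knowledge, theirs is the strongest earlier result on this problem.

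These corrections cancel terms of an expansion in powers of $n^{-1}$ with $q$ fixed, and they can fail without smoothness. In the Laplace location model, the criterion of [24] can have a bias tending to one, and leave-$k$-out extrapolation can remain at order $n^{-1}$ for every $k\ge2$ (Section 4). For particular nonsmooth problems, corrections of the leading bias term are known [10,13]. For growing dimension, there are mean squared error bounds for ordinary CV [26], and high-order corrections for smooth functionals [6,14].

Our aim is a correction of any order that needs neither smoothness nor fixed dimension. The proposed criterion $\mathrm{DCV}_k$ uses $kn$ maximum likelihood fits with weights $0$, $1$ and $2$. We prove the following.

1. For convex Lipschitz models satisfying the polynomial conditioning assumption (B) below, the bias for fixed $k$ is $O\{n\kappa^2(q\log n/n)^{k/2}\}$. Here $\kappa$ bounds the diameter of $\Theta$ and the mean Lipschitz constant. For $q\le cn$ and $k=\lfloor cn/q\rfloor$, the bias is $n^{O(1)}e^{-cn/q}$.
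2. For fixed regular models on a compact set, convex or not, two derivatives with $s\ge2$ moments give bias $o(n^{2-s})$ when $k>2s-2$. Moreover, $\mathrm{DCV}_k=\mathrm{CV}+o_p(1)$.
3. For $q\le n$, every criterion has bias at least $(2q)^{-Cn/q}$ somewhere in the class of item 1.

Thus, uniformly over that class, a bias smaller than every power of $n$ is attainable if $q=o(n/\log n)$, and unattainable if $q/n$ tends to a limit in $(0,1)$. A factor $\log(2q)$ separates the exponents of the two bounds, and we do not close this gap.

Repeating observations to imitate a larger sample is an idea from sample amplification for discrete distributions [2,9]. Our analysis uses the product-set method of communication complexity [17], and is related to Fourier growth bounds for protocols [11]. Other borrowed tools are credited where they are used.

Section 2 recalls the risk and the existing criteria. Section 3 derives the new criterion and proves the three results. Section 4 examines specific models.

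## 2. Risk and existing criteria

Put $\ell(y,\theta)=-\log f(y|\theta)$ and $Y=(y_1,\dots,y_n)$. For weights $d=(d_1,\dots,d_n)'$, let
$$L(\theta|Y,d)=-\sum_{i=1}^n d_i\,\ell(y_i,\theta),\qquad \hat\theta(d)=\arg\max_{\theta\in\Theta}L(\theta|Y,d).$$
For nonnegative integer weights, $\hat\theta(d)$ is the maximum likelihood estimator (MLE) from the multiset containing $y_i$ exactly $d_i$ times. Ties are resolved by a measurable rule depending only on that multiset. Write $\hat\theta=\hat\theta(1_n)$, where $1_n$ is the vector of ones.

With $g(\theta)=E[\ell(u,\theta)]$ for a future observation $u\sim P$, the risk is
$$R_{\rm KL}=2n\,E[g(\hat\theta)].$$
Let $e_i$ be the $i$th unit vector. The CV criterion and the corrected criterion of [24] are
$$\mathrm{CV}=2\sum_{i=1}^n\ell\big(y_i,\hat\theta(1_n-e_i)\big),\qquad \mathrm{CCV}=2\sum_{i=1}^n\ell\big(y_i,\hat\theta(1_n-c_ne_i)\big),$$
where $c_n=1-1/(2n)+O(n^{-2})$. Theorem 2 of [24] states that $R_{\rm KL}-E[\mathrm{CCV}]=O(n^{-2})$ under regularity conditions. The criterion of [23] involves all deletions of up to $k$ observations, hence of order $n^k$ fits.

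Below, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is an absolute constant that may change between statements.

## 3. Bias correction of the CV criterion

### 3.1. An inequality for duplicated observations

We first develop a substitute for the asymptotic expansion of the bias. Let $P_\Delta$ be the law of $(y,y)$ for $y\sim P$. For complex $\zeta$, put
$$\nu_\zeta=(1-\zeta)P\otimes P+\zeta P_\Delta .$$
If $|\zeta|=r\le1/8$, its variation measure satisfies
$$|\nu_\zeta|\le\frac{1+r}{1-r}\,\nu_r\le e^{3r}\nu_r. \tag{1}$$

Write a point of $(\mathcal Y^2)^l$ as $(x,w)$, with pairs $(x_i,w_i)$. For measurable $U,V\subset\mathcal Y^l$, put
$$N_\zeta(U,V)=\nu_\zeta^{\otimes l}\{x\in U,\ w\in V\}.$$
We write $P(U)$ for $P^{\otimes l}(U)$, and $P(V|w_S)$ for the probability of the section of $V$ at the coordinates $w_S=(w_i)_{i\in S}$. Call $V$ *spread* if $P(V|w_S)\le2^{|S|}P(V)$ for all $S$ and $w_S$.

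Part (ii) of the next lemma is a reverse hypercontractive inequality of the kind established in [15]. We give a direct proof.

**Lemma 1.** *Let $|\zeta|=r\le1/8$.*

(i) $|N_\zeta(U,V)|\le\{P(U)P(V)\}^{1/2}$.

(ii) $N_r(U,V)\ge\{P(U)P(V)\}^{1+4r}$.

(iii) *If $V$ is spread and $p\ge2$, then* $|N_\zeta(U,V)|\le P(U)^{1-1/p}P(V)\,e^{8pr^2l}$.

**Proof.** (i) Let $1_V=\sum_Sv_S$ be the orthogonal Hoeffding decomposition. In one coordinate, $\nu_\zeta$ corresponds to the operator that fixes constants and multiplies centred functions by $\zeta$. Hence
$$N_\zeta(U,V)=E\Big[1_U\sum_S\zeta^{|S|}v_S\Big]. \tag{2}$$
Orthogonality and the Cauchy–Schwarz inequality give (i).

(ii) Take bounded $a,b\ge0$ on $\mathcal Y$ with $Ea=Eb=1$. Put $\alpha=\mathrm{Var}\sqrt a$ and $\beta=\mathrm{Var}\sqrt b$, which lie in $[0,1]$. If $\alpha+\beta<1$, then
$$E\sqrt{ab}\ge\sqrt{(1-\alpha)(1-\beta)}-\sqrt{\alpha\beta}=\frac{1-\alpha-\beta}{\sqrt{(1-\alpha)(1-\beta)}+\sqrt{\alpha\beta}}\ge1-\alpha-\beta .$$
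The resulting bound is trivial if $\alpha+\beta\ge1$. Thus $E[ab]\ge2E\sqrt{ab}-1\ge1-2(\alpha+\beta)$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$,
$$\int a(x)b(w)\,d\nu_r\ge1-2r(\alpha+\beta)\ge\{(1-\alpha)(1-\beta)\}^{4r}.$$

Put $p_0=1/(1+4r)$. Hölder's inequality gives $\|a\|_{p_0}\le\|a\|_1^{1-4r}\|a\|_{1/2}^{4r}=(1-\alpha)^{4r}$, and likewise for $b$. By homogeneity,
$$\int a(x)b(w)\,d\nu_r\ge\|a\|_{p_0}\|b\|_{p_0}$$
for all bounded $a,b\ge0$. Applying this to one pair of coordinates at a time extends it to $\nu_r^{\otimes l}$. Indicators give (ii).

(iii) Let $x,\tilde x$ be independent with law $P^{\otimes l}$, and put
$$\tilde v_S=\sum_{T\subset S}(-1)^{|T|}P(V|x_{S\setminus T},\tilde x_T).$$
Then $E[\tilde v_S|x]=v_S(x)$ and $|\tilde v_S|\le4^{|S|}P(V)$. Exchanging $x_i$ and $\tilde x_i$ reverses the sign of $\tilde v_S$ if $i\in S$, and has no effect otherwise. So, for independent uniform signs $\varepsilon_i$ and $\varepsilon_S=\prod_{i\in S}\varepsilon_i$, Jensen's inequality gives
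$$\Big\|\sum_S\zeta^{|S|}v_S\Big\|_p\le\Big\|\sum_S\zeta^{|S|}\varepsilon_S\tilde v_S\Big\|_p .$$

Bonami's inequality [16, Chapter 9] states that $\|\sum c_S\varepsilon_S\|_p^2\le\sum(p-1)^{|S|}|c_S|^2$ for $p\ge2$. It extends to complex $c_S$ by separating real and imaginary parts. Applied conditionally on $(x,\tilde x)$, it bounds the right side above by $P(V)(1+16pr^2)^{l/2}$. Hölder's inequality in (2) finishes the proof. □

**Lemma 2.** *Let $1\le k\le A\le m$, $l\le m$ and $|\zeta|=r=k/(8\sqrt{Am})$. For all measurable $U,V\subset\mathcal Y^l$,*
$$|N_\zeta(U,V)|\le e^{5k}\{N_r(U,V)+e^{-A}\}.$$

**Proof.** Note that $r\le1/8$ and $Ar\le k/8$. By Lemma 1(i), both sides are continuous under approximation of $U,V$ in measure. We may therefore take $U,V$ to be finite unions of boxes. Passing to a finite partition, we may assume that $\mathcal Y$ is finite and that every point has positive mass.

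We split $V$ by the density-restoring procedure of [12]. Start with $V_*=V$. While $P(V_*)>e^{-2A}$, choose $(I,\beta)$ maximizing $2^{-|I|}P(V_*|w_I=\beta)$, and remove the piece $V_*\cap\{w_I=\beta\}$ from $V_*$. Let $V^\beta$ be the section of this piece at $w_I=\beta$. Maximality shows that $V^\beta$ is spread and that $P(V^\beta)\ge2^{|I|}e^{-2A}$. In particular, $|I|\le3A$. The set left at the end contributes at most $e^{-A}$ to $|N_\zeta(U,V)|$, by Lemma 1(i).

Fix a piece, and let $U^\alpha$ be the section of $U$ at $x_I=\alpha$. Apply Lemma 1(iii) with $p=2A/k$, for which $8pr^2m=k/4$. If $P(U^\alpha)<e^{-2A}$, then
$$|N_\zeta(U^\alpha,V^\beta)|\le e^{k/4}e^{-A}P(V^\beta).$$
Otherwise, using Lemma 1(ii) as well,
$$|N_\zeta(U^\alpha,V^\beta)|\le e^{5k/4}P(U^\alpha)P(V^\beta)\le e^{5k/4+16Ar}N_r(U^\alpha,V^\beta).$$
In both cases,
$$|N_\zeta(U^\alpha,V^\beta)|\le e^{13k/4}\{N_r(U^\alpha,V^\beta)+e^{-A}P(V^\beta)\}.$$

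By (1), $|\nu_\zeta^{\otimes I}|\le e^{9k/8}\nu_r^{\otimes I}$. Sum over $\alpha$ with these weights, noting that the second marginal of $\nu_r$ is $P$, and then sum over the disjoint pieces. This gives
$$|N_\zeta(U,V)|\le e^{35k/8}\{N_r(U,V)+e^{-A}\}+e^{-A},$$
which implies the assertion. □

We say that a function $h$ on $\mathcal Y^m\times\mathcal Y^m$ is *$A$-admissible* if it has a jointly measurable representation
$$h(x,w)=\int\gamma_\tau\,a_\tau(x,w)\,1_{U_\tau}(x)1_{V_\tau}(w)\,d\mu(\tau)$$
with the following properties:

- $\mu$ is a positive measure of total mass at most $e^A$, and $|\gamma_\tau|\le1$;
- $0\le a_\tau\le1$, and each $a_\tau$ depends on at most $A$ of the pairs $(x_i,w_i)$;
- $\int a_\tau(x,w)1_{U_\tau}(x)1_{V_\tau}(w)\,d\mu(\tau)\le1$ for all $(x,w)$.

Let $h_j$ be the expectation of $h$ when $j$ pairs, chosen uniformly at random, have law $P_\Delta$ and the others have law $P\otimes P$, the pairs being independent.

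**Proposition 1.** *If $h$ is $A$-admissible and $k$ is an integer with $1\le k\le A\le m$, then for every $P$,*
$$\Big|\sum_{j=0}^k(-1)^j\binom kjh_j\Big|\le2(8e^6)^k\Big(\frac Am\Big)^{k/2}.$$

**Proof.** Consider the polynomial
$$F(\zeta)=\int h\,d\nu_\zeta^{\otimes m}=\sum_{j=0}^m\binom mj\zeta^j(1-\zeta)^{m-j}h_j .$$
Up to sign, its coefficient of $\zeta^k$ is $\binom mk$ times the sum to be bounded.

Let $|\zeta|=r$ be as in Lemma 2. Fix the pairs on which $a_\tau$ depends, apply Lemma 2 to the other pairs, and integrate over the fixed pairs using (1). Since $3rA\le k$,
$$\Big|\int a_\tau1_{U_\tau}1_{V_\tau}\,d\nu_\zeta^{\otimes m}\Big|\le e^{6k}\Big\{\int a_\tau1_{U_\tau}1_{V_\tau}\,d\nu_r^{\otimes m}+e^{-A}\Big\}.$$
As $\nu_r$ is a probability measure, integration in $\tau$ gives $|F(\zeta)|\le2e^{6k}$. Cauchy's estimate bounds the coefficient by $2e^{6k}r^{-k}$. Finally, $\binom mkr^k\ge(mr/k)^k=8^{-k}(m/A)^{k/2}$. □

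### 3.2. Duplication CV criterion

Proposition 1 suggests extrapolating in the number of duplicates while keeping the total weight equal to $n$. Each duplicate frees one observation for validation.

**Definition.** With indices read modulo $n$, put
$$d^{ij}=1_n-(e_i+\dots+e_{i+j-1})+(e_{i-1}+\dots+e_{i-j})\qquad(1\le j\le n/2),$$
and $d^{i0}=1_n$. For $1\le k\le n/2$, the *duplication CV criterion of order $k$* is
$$\mathrm{DCV}_k=\sum_{j=1}^k(-1)^{j-1}\binom kj\mathrm{CV}_j,\qquad \mathrm{CV}_j=2\sum_{i=1}^n\ell\big(y_i,\hat\theta(d^{ij})\big).$$

Since $y_i$ is independent of $\hat\theta(d^{ij})$, the bias is
$$B_k=R_{\rm KL}-E[\mathrm{DCV}_k]=2n\sum_{j=0}^k(-1)^j\binom kjE\big[g(\hat\theta(d^{1j}))\big]. \tag{3}$$

To connect (3) with Proposition 1, put $m=\lfloor n/2\rfloor$ and write a sample as two halves $x,w\in\mathcal Y^m$. If $n$ is odd, the unpaired observation is attached to the first half, held fixed when the proposition is applied, and averaged afterwards. Giving $j$ pairs the law $P_\Delta$ produces a multiset with the same law as the one defined by $d^{1j}$.

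We use the following condition, with $\kappa\ge1$.

**(A)** $\Theta$ is compact and convex, with diameter at most $\kappa$. For $P$-almost every $y$, the function $\ell(y,\cdot)$ is convex and $\Lambda(y)$-Lipschitz on $\Theta$. Moreover, $E\Lambda(y)\le\kappa$ and $E|\ell(y,\theta)|<\infty$ for $\theta\in\Theta$.

How well the likelihood determines its maximizer is measured by
$$\omega_k(\eta)=\max_{0\le j\le k}E\Big[\operatorname{diam}\big\{\theta\in\Theta:\ L(\theta|Y,d^{1j})\ge\max_\Theta L(\cdot|Y,d^{1j})-\eta\big\}\Big].$$

**Theorem 1.** *Under (A), for $1\le k\le n/2$ and every $t\ge\max\{k,\log(n\kappa)\}$,*
$$|B_k|\le Cn\kappa^2\Big[\Big(\frac{Cqt}{n}\Big)^{k/2}+2^k\{e^{-t}+\omega_k(e^{-t})\}\Big]. \tag{4}$$

**Proof.** Discard the exceptional null set in (A), translate $\Theta$ so that $0\in\Theta$, and subtract $g(0)$ from $g$. This does not change (3). Now $g$ is $\kappa$-Lipschitz and $|g|\le\kappa^2$, so
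$$|B_k|\le2n\kappa^22^k. \tag{5}$$
Put $A=39qt$. If $A>m$, then $qt/n>1/117$ and (5) implies (4). Assume $A\le m$, and put $T=e^t$ and $\lambda=T^{-6}$. Then $T\ge\max\{2,n\kappa,q\}$.

*Step 1: a randomized approximation to the MLE.* This approximation is used only in the proof. For $\theta\in\mathbb R^q$ and $Z\sim N(0,I_q)$, define
$$\tilde\ell(y,\theta)=\min_{\vartheta\in\Theta}\{\ell(y,\vartheta)+T^2\|\theta-\vartheta\|\},\qquad \ell^*(y,\theta)=E_Z\,\tilde\ell(y,\theta+\lambda Z).$$
The function $\tilde\ell$ is convex and $T^2$-Lipschitz in $\theta$, and $\tilde\ell\le\ell$ on $\Theta$. Let $\Pi$ be the projection onto $\Theta$. Since $\|\Pi\theta-\vartheta\|\le\|\theta-\vartheta\|$ for $\vartheta\in\Theta$, we have $\tilde\ell(y,\theta)\ge\ell(y,\Pi\theta)$ whenever $\Lambda(y)\le T^2$.

The function $\ell^*$ is smooth and convex, with
$$0\le\ell^*-\tilde\ell\le T^2\lambda\sqrt q,\qquad\|\nabla\ell^*\|\le T^2,\qquad 0\preceq\nabla^2\ell^*\preceq(T^2/\lambda)I_q. \tag{6}$$
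The last bound follows from Gaussian integration by parts.

Fix any $n$ points $y_1,\dots,y_n$, possibly with repetitions. Let $\xi$ be the sum of two independent uniform vectors on $Q=[-1/2,1/2]^q$, and let $\theta^*$ minimize
$$\sum_i\ell^*(y_i,\theta)+\frac\lambda2\|\theta-\xi\|^2$$
over $\mathbb R^q$. If all $\Lambda(y_i)\le T^2$, comparison with the value at $\hat\theta$ gives
$$\sum_i\{\ell(y_i,\Pi\theta^*)-\ell(y_i,\hat\theta)\}\le nT^2\lambda\sqrt q+\frac\lambda2(\kappa+\sqrt q)^2\le T^{-2}+2T^{-4}\le T^{-1}.$$
With or without duplicates, some $\Lambda(y_i)$ exceeds $T^2$ with probability at most $n\kappa/T^2\le1/T$. Hence $h=\kappa^{-2}E_\xi\,g(\Pi\theta^*)$ satisfies
$$\big|E[g(\hat\theta(d^{1j}))]-\kappa^2h_j\big|\le\kappa\,\omega_k(1/T)+\kappa^2/T\qquad(0\le j\le k). \tag{7}$$

*Step 2: $h$ is $A$-admissible.* We compute the density of $\theta^*$ by a change of variables, as in the analysis of objective perturbation [7]. The map
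$$\Phi(\theta)=\theta+\lambda^{-1}\sum_i\nabla\ell^*(y_i,\theta)$$
is the gradient of a smooth strongly convex function. It is therefore a diffeomorphism of $\mathbb R^q$, and $\Phi(\theta^*)=\xi$.

Put $\Phi_2=\lambda^{-1}\sum_{i\le m}\nabla\ell^*(w_i,\cdot)$ and $\Phi_1=\Phi-\Phi_2$. Each depends on only one half of the sample. With $H_i=\lambda^{-1}\nabla^2\ell^*(y_i,\theta)$, the density of $\theta^*$ at $\theta$ is
$$\det\Big(I_q+\sum_iH_i\Big)\int1_Q(\Phi_1(\theta)-v)\,1_Q(\Phi_2(\theta)+v)\,dv. \tag{8}$$
By (6), the integrand vanishes unless all coordinates of $\theta$ and $v$ are at most $T^9+1\le T^{10}$ in absolute value. The box $[-T^{10},T^{10}]^{2q}$ has volume at most $T^{22q}$.

By the Cauchy–Binet formula, the determinant in (8) is the sum of the squared $q\times q$ minors of the matrix $(I_q,H_1^{1/2},\dots,H_n^{1/2})$. There are at most $\{(n+1)q\}^q\le T^{3q}$ minors. Each involves at most $q$ observations. By (6) and Hadamard's inequality, each squared minor is at most $T^{14q}$.

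Let $\tau$ consist of $(\theta,v)$ in the box and the index of a minor. Let $a_\tau$ be $T^{-14q}$ times the squared minor, let $\gamma_\tau=\kappa^{-2}g(\Pi\theta)$, and let $U_\tau,V_\tau$ be defined by the two indicators in (8). Let $\mu$ be $T^{14q}$ times the product of Lebesgue measure and counting measure. Its mass is at most $T^{39q}=e^A$. The last requirement of admissibility holds with equality, because (8) is a probability density.

Since $\max\{k,q\}\le A\le m$, Proposition 1 applies. Combining it with (3) and (7) proves (4). □

In the first term of (4), the accuracy $e^{-t}$ enters only through its logarithm. Polynomial conditioning is therefore enough. For a constant $b\ge1$, consider the following condition.

**(B)** $\kappa\le n^b$, and $\omega_k(\eta)\le n^b(\eta^{1/2}+e^{-n/b})$ for all $\eta>0$ and $k\le n/4$.

The model and $P$ may change with $n$. Section 4 verifies (B) for several models, including unpenalized nonsmooth ones.

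**Corollary 1.** *Assume (A) and (B).*

(i) *For $1\le k\le n/4$, with a constant $C_{b,k}$ depending only on $b$ and $k$,*
$$|B_k|\le C_{b,k}\,n\kappa^2\Big(\frac{q\log n}{n}\Big)^{k/2}.$$
*In particular, if $q\le n^{1-\delta}$ with $\delta>0$, then $B_k=O(n^{-a})$ for every fixed $k>2(a+2b+1)/\delta$.*

(ii) *There is $c=c(b)>0$ such that, for $q\le cn$ and $k=\lfloor cn/q\rfloor$,*
$$|B_k|\le Cn^{3b+2}e^{-cn/q}.$$

**Proof.** For (i), take $t=(2b+k)\log n$ in (4).

For (ii), let $c\le\min\{1/4,\,1/(2b),\,1/(4Ce^2)\}$, with $C$ from (4). If $4k\ge\log(n\kappa)$, take $t=4k$. The square bracket in (4) is then at most $4n^be^{-k}$. If $4k<\log(n\kappa)$, then $2^k\le n\kappa e^{-k}$, and we use (5). In both cases $|B_k|\le Cn^{3b+2}e^{-k}$, and $k>cn/q-1$. □

### 3.3. Regular models without convexity

The same criterion applies in the classical setting, under the following condition.

**(C)** The model and $P$ are fixed. The set $\Theta$ is compact, $\ell(y,\cdot)$ is continuous, and $g$ has a unique minimizer $\theta_0$. On a neighbourhood of a closed ball $\Theta_0\subset\operatorname{int}\Theta$ centred at $\theta_0$, the function $\ell(y,\cdot)$ is twice continuously differentiable. The matrix $J=E[\nabla^2\ell(y,\theta_0)]$ is positive definite. For some $s\ge2$, we have $E\Gamma(y)^s<\infty$, where
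$$\Gamma(y)=\sup_\Theta|\ell(y,\theta)|+\sup_{\Theta_0}\{\|\nabla\ell(y,\theta)\|+\|\nabla^2\ell(y,\theta)\|\}.$$

**Theorem 2.** *Under (C), for every fixed $k>2s-2$,*
$$B_k=o(n^{2-s}),\qquad \mathrm{DCV}_k=\mathrm{CV}+o_p(1).$$

**Proof.** *Step 1: localization.* Let $4\rho$ be the smallest eigenvalue of $J$, and put $K=E\Gamma(y)+1$. Shrink $\Theta_0$ so that
$$E\sup_{\Theta_0}\|\nabla^2\ell(y,\theta)-\nabla^2\ell(y,\theta_0)\|\le\rho .$$
By compactness and dominated convergence, $\Theta\setminus\operatorname{int}\Theta_0$ is covered by finitely many relatively open sets $O$ with $E\inf_O\ell(y,\cdot)>g(\theta_0)$.

Consider the sample means of these infima, of the displayed supremum, of $\Gamma(y)$, of $\ell(y,\theta_0)$, and of the entries of $\nabla^2\ell(y,\theta_0)$. If all are within a small fixed distance of their expectations, then
$$\hat\theta\in\operatorname{int}\Theta_0,\qquad\frac1n\sum_i\Gamma(y_i)\le K,\qquad\rho I_q\preceq\frac1n\sum_i\nabla^2\ell(y_i,\theta)\preceq KI_q\quad\text{on }\Theta_0. \tag{9}$$

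For i.i.d. variables with finite $s$th moment, the sample mean deviates from its expectation by a fixed amount with probability $o(n^{1-s})$ [3]. Changing at most $2k$ weights by one moves the mean by a fixed amount with probability $O(n^{-s})$, by Markov's inequality. Hence (9) fails with probability $o(n^{1-s})$ for a sample with $j\le k$ duplicates.

*Step 2: the bias.* We use gradient descent with rounded messages, as in [22]. Start at $\theta^{(0)}=\theta_0$ and iterate
$$\theta^{(l+1)}=\Pi_{\Theta_0}\{\theta^{(l)}-K^{-1}(\alpha_l+\beta_l)\}.$$
Here $\alpha_l$ and $\beta_l$ are the sums of $n^{-1}\nabla\ell(y_i,\theta^{(l)})$ over the two halves of the sample, rounded to $n^{-s}\mathbb Z^q$. Under (9), the unrounded step is a contraction with factor $1-\rho/K$ and fixed point $\hat\theta$. After $l_n=\lceil sK\rho^{-1}\log n\rceil$ steps, therefore, $\|\theta^{(l_n)}-\hat\theta\|=O(n^{-s})$.

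A record $(\alpha_l,\beta_l)_{l<l_n}$ determines all the iterates. The samples producing a given record thus form a product set $U\times V$, and different records give disjoint sets. Keep only the records whose coordinates are bounded by $K+1$. There are $\exp\{O(\log^2n)\}$ of them, and they cover all samples satisfying (9).

Let $h=g(\theta^{(l_n)})/K$ on these product sets and $h=0$ elsewhere. Then $h$ is $A$-admissible with $a_\tau=1$ and $A$ of order $\log^2n$. Since $g$ is bounded by $K$ on $\Theta$ and is $K$-Lipschitz on $\Theta_0$, Proposition 1 and (3) give
$$|B_k|\le n\big\{O((\log^2n/n)^{k/2})+O(n^{-s})+o(n^{1-s})\big\}=o(n^{2-s}).$$

*Step 3: equivalence with CV.* We have $\max_i\Gamma(y_i)=o_p(n)$. Step 1, applied with arbitrarily small balls, then shows that all fits in CV and $\mathrm{CV}_j$, $j\le k$, converge to $\theta_0$ in probability, uniformly in $i$. Likewise, the averaged Hessians along segments between these fits converge uniformly to $J$.

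Put $\sigma_i=\nabla\ell(y_i,\theta_0)$, and let $\Gamma_i$ be the sum of $\Gamma(y_l)$ over indices within cyclic distance $k$ of $i$. Subtracting the two likelihood equations gives, uniformly in $i$,
$$\hat\theta(d^{ij})-\hat\theta(1_n-e_i)=-\frac1nJ^{-1}\sum_{l\ne i}(d^{ij}_l-1)\sigma_l+o_p(1)\frac{\Gamma_i}n .$$
Consequently,
$$\mathrm{CV}_j-\mathrm{CV}=-\frac2n\sum_i\sum_{l\ne i}(d^{ij}_l-1)\sigma_i'J^{-1}\sigma_l+o_p(1)\,\frac1n\sum_i\Gamma_i^2 .$$
The double sum involves $O(n)$ unordered pairs. Since $E\sigma_i=0$, their terms are centred and uncorrelated, with bounded variance. The first term is thus $O_p(n^{-1/2})$, and the second is $o_p(1)$. The coefficients defining $\mathrm{DCV}_k$ sum to one, which completes the proof. □

With $s=4$ and $k=7$, the bias is $o(n^{-2})$, although the third derivatives used in [24] need not exist. If all moments are finite, every polynomial order is available. Where the expansions of [23] hold, their exponent for a given $k$ is better than the one proved here. Theorem 2 gains in requiring only two derivatives and $kn$ fits.

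### 3.4. A lower bound for every criterion

We now show that the dependence on $n/q$ in Corollary 1(ii) is nearly the best possible.

**Theorem 3.** *Let $n\ge4$ and $1\le q\le n$. There exist a model with $q$ parameters and a finite family $\mathcal P$ of true distributions, satisfying (A) with $\kappa=3$ and (B) with $b=1$, such that every real-valued statistic $\hat R(y_1,\dots,y_n)$ satisfies*
$$\max_{P\in\mathcal P}\big|R_{\rm KL}(P)-E_P[\hat R]\big|\ge(2q)^{-Cn/q}.$$

**Proof.** We use random polynomials, as in secret sharing [18], to build a feature that $n+1$ observations can detect but $n$ cannot. We then encode this feature in the digits of the MLE.

*Step 1: the encoding.* Write $n+1=n_1+\dots+n_D$ with $1\le n_l\le q$ and $D=\lceil(n+1)/q\rceil\le2n/q$. By Bertrand's postulate, choose primes $p_1\in[2q^2,4q^2]$ and $p_2\in[p_1^2,2p_1^2]$. Let $\mathbb F$ be the field with $p_1$ elements, and let $\mathcal Y_0=\{1,\dots,D\}\times\mathbb F^2$. An observation consists of a label, an abscissa and an ordinate.

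Identify $\mathbb F^2$ with a subset of the residues modulo $p_2$. For such a residue $a$, let $\chi(a)\in\{0,\dots,p_2-1\}^q$ be $(a,a^2,\dots,a^q)$ reduced modulo $p_2$. With $W=(2q)^5\ge qp_2$, put
$$\psi(l,a)=q^{-1}W^{-l}\chi(a),\qquad\bar\psi=\frac1n\sum_i\psi(y_i),\qquad\epsilon=(nqW^D)^{-1}.$$
Then $\|\psi\|<1$ and $\bar\psi\in\epsilon\mathbb Z^q$.

Call $(u,y_1,\dots,y_n)$ *balanced* if each label $l$ occurs exactly $n_l$ times. For a balanced configuration, the $l$th base-$W$ digit vector of $q\{\psi(u)+n\bar\psi\}$ is the sum of $\chi$ over the points with label $l$. As $p_2>q$, Newton's identities recover the multiset of these points from that sum.

Hence there is a $\{0,1\}$-valued function $H$ on $\mathcal Y_0\times\epsilon\mathbb Z^q$ with the following property. On balanced configurations, $H(u,\bar\psi)=1$ exactly when, for each $l$, the points with label $l$ lie on the graph of a polynomial of degree less than $n_l-1$. The zero polynomial has degree $-\infty$.

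*Step 2: the model.* Let $\Theta$ be the closed unit ball. Fix a smooth function $\phi$ equal to one near zero and to zero on $[1/5,\infty)$. For $y\in\mathcal Y_0$, put
$$\ell(y,\theta)=\ell_0+\frac12\|\theta-\psi(y)\|^2+c_0\epsilon^2\sum_{v\in\epsilon\mathbb Z^q}H(y,v)\,\phi\big(\|\theta-v\|^2/\epsilon^2\big).$$
The summands have disjoint supports. The Hessian of $z\mapsto\phi(\|z\|^2)$ is $2\dot\phi I_q+4\ddot\phi\,zz'$, which is bounded independently of $q$. So for a small absolute constant $c_0>0$, the last term has gradient and Hessian of norm at most $1/2$.

Thus $\ell(y,\cdot)$ is $3$-Lipschitz and $\tfrac12$-strongly convex on $\Theta$, and $\omega_k(\eta)\le4\sqrt{\eta/n}$. Conditions (A) and (B) follow for every $P$ supported on $\mathcal Y_0$. Choose the constant $\ell_0$ so large that $\sum_{y\in\mathcal Y_0}e^{-\ell(y,\theta)}<1$ on $\Theta$, and give the remaining mass to one extra symbol. This defines $f(\cdot|\theta)$.

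The last term of $\ell$ has zero gradient on $\epsilon\mathbb Z^q$, so $\hat\theta=\bar\psi$. Therefore
$$R_{\rm KL}(P)=2n\ell_0+\frac{n+1}2E_P\|\psi(y_1)-\psi(y_2)\|^2+2nc_0\epsilon^2E_P[H(u,\bar\psi)]. \tag{10}$$

*Step 3: the true distributions.* Given polynomials $F_l$ over $\mathbb F$ of degree less than $n_l$, draw label $l$ with probability $n_l/(n+1)$, draw a uniform abscissa, and evaluate $F_l$ there to get the ordinate. These distributions form $\mathcal P$.

Let $\varsigma_l$ be the uniform distribution on polynomials of degree less than $n_l-1$, minus the uniform distribution on those of degree less than $n_l$. The signed measure $\varsigma=\bigotimes_l\varsigma_l$ has total variation norm at most $2^D$.

Under either uniform distribution, the values of $F_l$ at fewer than $n_l$ distinct points are independent and uniform. Given the labels and abscissae, integration against $\varsigma$ therefore gives zero unless every label $l$ has at least $n_l$ distinct abscissae. This cannot happen with $n$ observations. Hence $\varsigma$ annihilates $E_P[\hat R]$ and the first two terms of (10).

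With $n+1$ observations, only balanced configurations with distinct abscissae within each label contribute. Given such labels and abscissae, $H$ integrates to $(1-1/p_1)^D\ge2^{-D}$. The inequalities $(N/e)^N\le N!\le e\sqrt N(N/e)^N$ show that the labels are balanced with probability
$$\frac{(n+1)!}{(n+1)^{n+1}}\prod_l\frac{n_l^{n_l}}{n_l!}\ge(e\sqrt q)^{-D}.$$
Given balance, the abscissae are distinct within each label with probability at least $\{1-\binom q2/p_1\}^D\ge2^{-D}$. Dividing by the norm of $\varsigma$, we obtain
$$\max_{P\in\mathcal P}|R_{\rm KL}(P)-E_P[\hat R]|\ge2nc_0\epsilon^2(8e\sqrt q)^{-D}=\frac{2c_0}{nq^2}\,(8e\sqrt q\,W^2)^{-D}.$$
Since $D\le2n/q$ and $q\le n\le(2q)^{n/q}$, the theorem follows. □

## 4. Examination in specific models

**Model 1: Laplace location.** Let $f(y|\theta)=\frac12e^{-|y-\theta|}$ and $\Theta=[0,1]$. Let $P$ be uniform on $[0,1]$, and let $n$ be odd. Then $g(\theta)=\log2+\frac14+(\theta-\frac12)^2$. By the moments of uniform order statistics, the median of $N$ observations, with the midpoint convention, has mean $1/2$ and variance
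$$\frac1{4(N+2)}-\frac{1\{N\text{ even}\}}{4(N+1)(N+2)}. \tag{11}$$

For $0<c_n<1$, the estimator $\hat\theta(1_n-c_ne_i)$ is the point nearest to $y_i$ in the median interval of the other observations. That point is the full-sample median, so CCV equals the training loss. Since $E\sum_i|y_i-\hat\theta|=(n-1)/4$,
$$R_{\rm KL}-E[\mathrm{CCV}]=\frac{n+1}{n+2}\to1.$$

Next consider the combination of the leave-$j$-out criteria, $j\le k$, that cancels the first $k-1$ powers of the reciprocal training size. This is the principle of [23]. Lagrange interpolation gives the coefficients $(-1)^{j-1}\binom kj(1-j/n)^{k-1}$. The first term of (11) contributes $O(n^{1-2k})$ to the bias. The second term occurs only for odd $j$, where all coefficients are positive. The bias is therefore $\{2^{k-2}+o(1)\}/n$ for every fixed $k\ge2$.

For $\mathrm{DCV}_k$, the weights are integers with odd sum, so every linear piece of the log-likelihood has slope at least one in absolute value. Thus $\omega_k(\eta)\le\min\{1,2\eta\}$, and (A) and (B) hold with $\kappa=b=1$. Table 1 collects the results.

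*Table 1. Biases in Model 1 for odd $n$.*

| Criterion | Bias |
|---|---|
| CCV | $(n+1)/(n+2)$ |
| Leave-$k$-out extrapolation, fixed $k\ge2$ | $\{2^{k-2}+o(1)\}/n$ |
| $\mathrm{DCV}_k$, fixed $k$ | $O\{n(\log n/n)^{k/2}\}$ |
| $\mathrm{DCV}_k$, $k=\lfloor cn\rfloor$ | $O(n^5e^{-cn})$ |

**Model 2: Laplace regression without a penalty.** Let $y=(z,x)$ with $x\sim N(0,I_q)$ and $q<n/2$. Let $z$ be integrable, with an arbitrary conditional Lebesgue density given $x$. Take $\ell(y,\theta)=|z-x'\theta|+\log2$ on the ball $\|\theta\|\le D$, where $D\le n$. Condition (A) holds with $\kappa=2n$. We verify (B) by an isolation argument in the spirit of [4].

For a continuous function $G$ on $\Theta$, put $\Psi(x)=\max_\Theta\{x'\theta-G(\theta)\}$. If $\theta$ is within $\eta$ of attaining this maximum, then $\Psi(x\pm ae_l)\ge\Psi(x)-\eta\pm a\theta_l$ for $a>0$. The set of such $\theta$ therefore has width at most
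$$\{\Psi(x+ae_l)+\Psi(x-ae_l)-2\Psi(x)+2\eta\}/a$$
in coordinate $l$. Since $\Psi$ is convex and $D$-Lipschitz, its Gaussian smoothing has second derivatives at most $D$, as in (6). The expected width is thus at most $aD+2\eta/a$. Optimizing $a$ and summing over $l$ bounds the expected diameter by $3q\sqrt{D\eta}$.

For $j\le n/4$, more than $q$ observations have weight one. Almost surely no $\theta$ fits $q+1$ of them exactly, so one of them, say the $i$th, has a nonzero residual at the MLE. Replace $|z_i-x_i'\theta|$ by $\pm(z_i-x_i'\theta)$, using the sign of that residual. This gives a convex minorant of the total loss that agrees with it near the MLE. The minorant has the same minimum, so its set of $\eta$-minimizers contains the original one.

For each fixed $i$ and sign, the preceding bound applies conditionally on the other observations. Summing over the at most $2n$ choices gives $\omega_k(\eta)\le6nq\sqrt{D\eta}$. Hence (B) holds with $b=4$.

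**Model 3: logistic regression without a penalty.** Let $x\sim N(0,I_q)$, let the binary response have any conditional law, and let $\Theta$ be the ball $\|\theta\|\le D$ with $D$ fixed. Condition (A) holds with $\Lambda(y)=\|x\|$.

For $\theta\in\Theta$ and $\|v\|=1$, the set $\{x:|x'\theta|\le2D,\ |x'v|\ge1/2\}$ has probability above $1/2$ and is formed from four half-spaces. Take $N=\lceil n/2\rceil>q$ retained observations. By the Vapnik–Chervonenkis inequality [8, Chapters 12 and 13], every such set contains at least $N/4$ of them, except with probability at most
$$8\{eN/(q+1)\}^{4(q+1)}e^{-N/512}.$$
This is exponentially small in $n$ when $q/n$ is below an absolute constant. Outside the exceptional event, the Hessian of the total loss is at least $(Ne^{-2D}/64)I_q$ throughout $\Theta$. In this range of $q$, (B) therefore holds with $b$ depending only on $D$.

**Model 4: any convex model with a ridge penalty.** Assume (A) with $0\in\Theta$, and add $\lambda\|\theta\|^2/2$, where $0<\lambda\le n$, to the loss in every fit, including the fit defining the risk. The weights $d^{ij}$ sum to $n$, so this amounts to fitting with $\ell+\lambda\|\theta\|^2/(2n)$, which satisfies (A) with $2\kappa$.

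The only property of $g$ used in the proof of Theorem 1 is its Lipschitz bound, so that theorem still applies. Strong convexity gives $\omega_k(\eta)\le2\sqrt{2\eta/\lambda}$. Corollary 1 therefore holds whenever $\kappa$ and $1/\lambda$ are polynomially bounded, with no further assumption on $P$.

The weights $d^{ij}$ and $1_n-e_i$ differ at $2j-1$ indices, none equal to $i$. The distance between the corresponding fits is at most $\lambda^{-1}$ times the sum of $\Lambda(y_l)$ over those indices. Hence
$$E|\mathrm{DCV}_k-\mathrm{CV}|\le k2^{k+1}n\kappa^2/\lambda .$$

Apart from this bound and the equivalence in Theorem 2, our results concern bias only. The constants have not been optimized, and the coefficients of $\mathrm{DCV}_k$ have absolute sum $2^k-1$, so a large $k$ may increase the variance.
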